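# Sharp Limits of Optimal Targeting in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two strategic agents with opposite opinions compete on a connected, undirected, unweighted network of $N\ge2$ regular agents who follow the DeGroot dynamics. One of them places $k$ links to minimize the residual influence $S$ of her opponent, measured in number of agents. We prove that $S\ge 2(N/2)^{2^{-k}}-4$ on every such network. For each $N$ and $k$, the line with the opponent at one end is exactly extremal, and it attains this bound up to an additive constant. On that line, the blocking heuristic of Bini, Frasca, Ravazzi and Dabbene concedes at least roughly the square of the optimum.

We then study two further topologies against an opponent with one link. On $d$-regular expanders that are tree-like around the opponent up to radius $\log_{d-1}k$, the optimum has order $1+Nk^{-\alpha_d}$, with an explicit $\alpha_d>1$. On the square grid with the opponent at the center, as $k,N\to\infty$ at arbitrary relative speed, the optimum satisfies
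$$\log\frac NS\sim\min\Big\{k\log\Big(1+\sqrt{1-(\log N)^{-1/k}}\Big),\ \log N\Big\}.$$

## 1 Introduction

Choosing which individuals to contact in order to steer a population is a basic problem in the control of opinion dynamics. In the DeGroot model [2] with stubborn agents, the limit opinions are the voltages of an electrical network, and their average is a monotone submodular function of the target set [3–5]. Much of the literature has therefore concentrated on computation: hardness results, greedy algorithms with ratio close to $1-1/e$, and convex relaxations [5–7].

Less is known about the value of the optimum and the shape of good target sets. Bini, Frasca, Ravazzi and Dabbene [1] solved the Optimal Targeting Problem (OTP) on complete graphs, and its single-link version on lines and trees. On the complete graph, the agent with the larger budget should *block*, that is, target the opponent's own nodes. On the line, the best single reply to an opponent at one end lies at distance about $\sqrt{2N}$. A third pattern, *shielding* the opponent by targeting its neighbors, was identified for continuous allocations in [8].

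In this paper we ask how much any strategy with $k$ links can achieve. We measure performance by the influence $S$ left to the opponent. When the opponent's share $S/N$ is small, a constant-factor guarantee on the gain does not determine even its order of magnitude. Our results are summarized below, where $S_k^\star$ is the optimal value of $S$.

| Network and opponent | Result |
|---|---|
| Any connected graph, any opponent | $S_k^\star\ge 2(N/2)^{2^{-k}}-4$ |
| Line, one link at an end | $S_k^\star\le 2(N/2)^{2^{-k}}+4$, and no network has a smaller $S_k^\star$ |
| Locally tree-like regular expander, one link | $S_k^\star\asymp 1+Nk^{-\alpha_d}$ |
| Square grid, one link at the center, $k,N\to\infty$ | Exact first-order asymptotics of $\log(N/S_k^\star)$ |

The first two rows extend the square-root law of [1] to every budget and turn it into a bound for all networks. On the grid, the opponent's optimal share is $2^{-(1+o(1))k}$ when $1\ll k\ll\log\log N$. When $k\gg\log\log N$, it is $e^{-(1+o(1))\sqrt{k\log\log N}}$, until only $N^{o(1)}$ agents are left to the opponent.

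The closest work on lattices concerns the least positive harmonic measure of a point in a $k$-point subset of $\mathbb Z^2$ [9–11]. This equals $(2+\sqrt3)^{-2k+\Theta(\sqrt k)}$ [11], and is nearly attained by a spiral wall of perfectly absorbing sites. Links absorb only partially, and our lower bound shows that such compact arrangements are far from optimal here. Lawler observed that a remote point roughly halves harmonic measure [12, Section 2.5], and this was iterated in [10]. Our grid construction interpolates between that idea and nested Faraday cages, whose single-ring version is analyzed in [13]. We know of no earlier matching lower bound for the OTP.

**Paper outline.** Section 2 states the problem. Section 3 proves the universal bound and applies it to blocking. Section 4 gives an energy inequality and treats tree-like graphs. Section 5 treats the grid, and Section 6 concludes.

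**Notation.** Graphs are simple, undirected, unweighted and connected. The Laplacian is $(Lf)(v)=\sum_{w\sim v}(f(v)-f(w))$. For a node set $A$, we write $\mathbf 1_A$ for its indicator and $D_A=\operatorname{diag}(\mathbf 1_A)$. Logarithms are natural unless a base is shown. We write $a\asymp b$ when the ratio lies between two positive constants, and $a\sim b$ when it tends to $1$.

## 2 OTP and the residual influence

### 2.1 Model of competition

The regular agents are the $N\ge2$ nodes of a graph. A strategic agent $\boxplus$ with opinion $+1$ is linked to a set $A$, and an opponent $\boxminus$ with opinion $-1$ is linked to a nonempty set $B$. The two sets may overlap. All links have unit weight, and each regular agent repeatedly averages the opinions of its neighbors, strategic ones included.

Write the limit opinions as $1-2y(v)$. Then
$$(L+D_A+D_B)\,y=\mathbf 1_B. \tag{1}$$
Thus $y$ is the voltage when $\boxminus$ is held at $1$ and $\boxplus$ is grounded. The matrix in (1) has an entrywise positive inverse, and $0<y\le1$.

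We also use the maximum principle. If $\Omega$ is a proper subset of the nodes, $(L+D_A)f\ge0$ on $\Omega$, and $f\ge0$ on the outside neighbors of $\Omega$, then $f\ge0$ on $\Omega$.

### 2.2 Optimal Targeting Problem

The *residual influence* of the opponent is $S(A)=\sum_v y(v)$. The average opinion, which is the objective in [1], equals $1-2S(A)/N$.

**Problem 1 (OTP).** Given the graph, the set $B$ and a total budget $k$, find $S_k^\star=\min_{|A|\le k}S(A)$.

If $o\in B$, then (1) and $y\le1$ give $(L+D_A+D_{\{o\}})y\ge\mathbf 1_{\{o\}}$. Replacing $B$ by $\{o\}$ can therefore only decrease $y$, and it suffices to prove lower bounds for an opponent with one link.

## 3 OTP: a universal bound by electrical analogy

In this section we show that the line is the most favorable network for $\boxplus$, and we solve the OTP on it up to an additive constant.

### 3.1 Reduction to the line

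Let $S^{\rm line}_k$ be the optimum on the line $1,\dots,N$ with $B=\{1\}$. The proof below starts by sorting the nodes by voltage, in the spirit of rearrangement arguments [14].

**Proposition 1 (Extremality of the line).** For every graph on $N$ nodes, every $B\neq\emptyset$ and every $k\ge0$, we have $S_k^\star\ge S_k^{\rm line}$.

*Proof.* A *chain* consists of indicators $\xi\in\{0,1\}^N$ with $\sum_i\xi_i\le k$ and resistances $r_1,\dots,r_{N-1}\in[0,1]$. Put $r_0=1$. The voltages and currents of the chain are defined by $y_0=1$, $I_N=0$ and
$$y_{i-1}-y_i=r_{i-1}I_{i-1},\qquad I_{i-1}-I_i=\xi_iy_i\qquad(1\le i\le N).$$
Solving backwards from $i=N$ and normalizing shows that $y$ is unique, positive, nonincreasing in $i$ and continuous in $r$. Let $S(\xi,r)=\sum_{i=1}^Ny_i$.

*Every network gives a chain.* Assume $B=\{o\}$. The maximum of $y$ is attained at $o$, so we can number the nodes with $o=1$ and $y_1\ge\dots\ge y_N$. Set $\xi=\mathbf 1_A$ and $I_i=\sum_{j>i}\xi_jy_j$. Summing (1) over all nodes gives $I_0=1-y_1$. For $1\le i<N$, summing over the nodes $j>i$ gives
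$$I_i=\sum_{u\le i<v,\ u\sim v}(y_u-y_v)\ge y_i-y_{i+1},$$
because some edge crosses the cut. Hence $S(A)$ is the value of a chain.

*Changing the resistances.* Given a chain, define $h$ and $J$ by $h_0=0$, $J_N=0$ and
$$h_i-h_{i-1}=r_{i-1}J_{i-1},\qquad J_{i-1}-J_i=1-\xi_ih_i\qquad(1\le i\le N).$$
To obtain a solution, solve backwards and add a multiple of the homogeneous solution $(y,-I)$. Let $y',I'$ belong to a chain $(\xi,r')$. Summation by parts gives
$$\sum_{i=1}^Ny_i'=\sum_{i=1}^N\big[y_i'(J_{i-1}-J_i)+h_i(I'_{i-1}-I'_i)\big]=J_0-\sum_{i=1}^{N-1}(r_i'-r_i)I_i'J_i .$$
Taking $r'=r$ shows that $J_0=S(\xi,r)>0$. Therefore
$$S(\xi,r')-S(\xi,r)=-\sum_{i=1}^{N-1}(r_i'-r_i)I_i'J_i. \tag{2}$$

*An optimal chain.* By compactness, some chain minimizes $S$. Among the minimizers, take one with the fewest zero resistances. We claim that $J_i\ge0$ for all $i$.

Suppose that $r_i>0$ and $J_i<0$. Since $J_i=\sum_{j>i}(1-\xi_jh_j)$, some $j>i$ has $\xi_j=1$, so $I_i'>0$ for every $r'$. By (2), decreasing $r_i$ strictly decreases $S$, a contradiction.

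Now let $p,\dots,q$, with $p<q$, be a maximal block of nodes joined by zero resistances. Suppose that one of them has $\xi_j=0$. Remove it from the block and attach it to the far end of the chain by a unit resistance. Its voltage does not increase, the other voltages are unchanged, and one zero resistance disappears. This contradicts our choice.

Hence $\xi=1$ on the block. Since $h$ is constant there, $J_{p-1},\dots,J_q$ is an arithmetic progression. Its endpoints are already known to be nonnegative, so the claim follows.

By (2), raising all resistances to $1$ does not increase $S$. The resulting chain is the line with at most $k$ targets. ∎

### 3.2 Line graph

Define
$$Z_j=2(N/2)^{2^{-j}}.$$
Then $Z_0=N$ and $Z_j=\sqrt{2Z_{j-1}}$. The sequence is nonincreasing and at least $2$.

**Proposition 2 (OTP on the line).** For all $N\ge2$ and $k\ge0$, we have $|S_k^{\rm line}-Z_k|\le4$.

*Proof.* Let the targets be $a_1>\dots>a_m$, with $m\le k$. Put $a_{m+1}=1$ and $d_j=a_j-a_{j+1}$. We claim that $S(A)=H_m$, where $R_0=1$, $H_0=N-\sum_jd_j$ and
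$$x_j=1+R_{j-1}+d_j,\qquad R_j=1-\frac1{x_j},\qquad H_j=\frac1{x_j}\Big(H_{j-1}+\sum_{i=1}^{d_j}(R_{j-1}+i)\Big).$$

To see this, feed a unit current into the segment $\{a_j,\dots,N\}$ at $a_j$. Inductively, the voltage at $a_j$ is $R_{j-1}$ and the voltages of the segment sum to $H_{j-1}$. The next $d_j$ nodes have voltages $R_{j-1}+i$. If $j<m$, the link at $a_{j+1}$ raises the total current to $x_j$. If $j=m$, the voltage of $\boxminus$ is $x_m$. In both cases we normalize by dividing by $x_j$.

We have $0<R_j\le1$, and evaluating the sum gives
$$H_j=\frac{H_{j-1}-R_{j-1}(R_{j-1}+1)/2}{x_j}+\frac{x_j-1}{2}. \tag{3}$$

*Lower bound.* Let $\hat H_j>0$ follow the same recursion from $\hat H_0=N$. Since $x_j\ge1+d_j$,
$$\hat H_m-H_m=\frac{\sum_jd_j}{\prod_jx_j}\le1.$$
We show by induction that $\hat H_j\ge Z_j-3$. This is trivial if $Z_j\le3$. Otherwise $Z_{j-1}>4$, and (3) gives
$$\hat H_j\ge\frac{Z_{j-1}-4}{x_j}+\frac{x_j-1}2\ge\sqrt{Z_j^2-8}-\frac12\ge Z_j-3 .$$
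Thus $S(A)\ge Z_m-4\ge Z_k-4$.

*Upper bound.* Let $m$ be the largest $j\in\{1,\dots,k\}$ with $Z_j\ge2+\sqrt2$, or $m=0$ if there is none. For $j\le m$ choose $d_j=\lfloor Z_j\rfloor-1$. Then $d_j\le Z_j^2/2-Z_j=Z_{j-1}-Z_j$, so the targets fit on the line. Also $|x_j-Z_j|\le1$. Starting from $H_0\le Z_0$, (3) gives inductively
$$H_j\le\frac{Z_j^2}{2x_j}+\frac{x_j-1}2=Z_j+\frac{(x_j-Z_j)^2}{2x_j}-\frac12\le Z_j .$$
This proves the bound if $m=k$. If $m<k$, then $Z_m=Z_{m+1}^2/2<6\le Z_k+4$. ∎

The gaps in this strategy have orders $N^{1/2},N^{1/4},N^{1/8},\dots$, the smallest being next to the opponent. The distance $\sqrt{2N}$ found in [1] is the first term of this sequence.

### 3.3 General graphs and the cost of blocking

**Theorem 1 (Universal bound).** On every graph with $N\ge2$ nodes, for every $B\ne\emptyset$ and every $A$ with $|A|\le k$,
$$S(A)\ge2(N/2)^{2^{-k}}-4.$$
The minimum of $S(A)$ over all graphs, $B$ and $A$ is attained on the line with $B=\{1\}$, and exceeds this bound by at most $8$.

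*Proof.* Combine Propositions 1 and 2. ∎

In particular, every network requires $\log_2\log N-O(1)$ links to reduce the residual influence to a constant. On the line with $B=\{1\}$, a budget of $\lceil\log_2\log_2N\rceil$ reduces it to at most $8$.

**Corollary 1 (Cost of blocking).** On every graph, if $B=\{o\}$, $o\in A$ and $|A|\le k$, then $S(A)\ge Z_k^2/4-2$.

*Proof.* Let $\tilde y$ solve (1) for $A\setminus\{o\}$. Substitution shows that $y=\tilde y/(1+\tilde y(o))\ge\tilde y/2$. Theorem 1 gives $S(A)\ge(Z_{k-1}-4)/2$. ∎

Against a single link, the Blocking Heuristic [1, Algorithm 3] targets $o$ whenever $k\ge2$. On the line with $B=\{1\}$ and $k$ fixed, it therefore concedes at least $(\frac14-o(1))(S_k^\star)^2$, however its other links are placed.

## 4 OTP: an energy bound and tree-like graphs

From now on $B=\{o\}$. We first present the tool behind the remaining lower bounds.

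### 4.1 Energy of the logarithmic voltage

Regard each edge as a segment of length one, and extend $y$ linearly along it. A prime now denotes differentiation along an edge, with an arbitrary fixed orientation. Integrals without a domain run over all edges. The next lemma is a form of the classical ground state representation (see, e.g., [15]).

**Lemma 1 (Energy bound).** For every positive Lipschitz function $f$ on the graph and its edges,
$$\int f^2\,\big[(\log(y/f))'\big]^2\le Q(f):=\int f'^2+\sum_{a\in A}f(a)^2 .$$

*Proof.* Multiply (1) by $\varphi=f^2/y$ and sum over the nodes. Since $y'$ is constant on each edge,
$$\int y'\varphi'+\sum_{a\in A}f(a)^2=f(o)^2\Big(\frac1{y(o)}-1\Big)\ge0 .$$
Now use the identity $y'\varphi'=f'^2-f^2[(\log(y/f))']^2$. ∎

### 4.2 Tree-like expanders

For $d\ge3$, let $\mu$ be the smaller root of $(d-1)\mu^2-(d+1)\mu+1=0$. Then $0<\mu<1/(d-1)$, so
$$\alpha_d:=\frac{\log(1/\mu)}{\log(d-1)}>1.$$
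For example, $\alpha_3=\log_2(2+\sqrt2)\approx1.77$.

**Theorem 2 (OTP on tree-like expanders).** Suppose that the graph is $d$-regular with $d\ge3$, that the second smallest eigenvalue of $L$ is at least $\lambda>0$, and that the ball of radius $R$ around $o$ induces a tree. Then, for $1\le k\le(d-1)^R$,
$$S_k^\star\asymp1+Nk^{-\alpha_d},$$
with constants depending only on $d$ and $\lambda$. This order is attained by targeting a ball around $o$.

*Proof.* Let $j(v)$ be the distance from $v$ to $o$.

*Lower bound.* Put $w(v)=\mu^{j(v)}/(d+2)$. Every $v\ne o$ has a neighbor closer to $o$, so $\sum_{u\sim v}w(u)\ge(d+1)w(v)$. Hence $(L+D_A+D_B)w\le\mathbf 1_B$ for every $A$, and $y\ge w$. In particular, $S(A)\ge1/(d+2)$.

Lemma 1 with $f=1$, together with the Cauchy–Schwarz inequality on each edge, bounds the sum over edges of the squared increments of $\log y$ by $k$. If $m$ is the average of $\log y$ over the nodes, it follows that
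$$\sum_v(\log y(v)-m)^2\le k/\lambda.$$
The ball of radius $r=\lceil\log_{d-1}k\rceil\le R$ has at least $k$ nodes, so one of them satisfies $\log y(v)\le m+\lambda^{-1/2}$. By Jensen's inequality,
$$\frac{S(A)}N\ge e^m\ge\frac{e^{-1/\sqrt\lambda}\mu^r}{d+2}\ge\frac{\mu\, e^{-1/\sqrt\lambda}}{d+2}\,k^{-\alpha_d}.$$

*Upper bound.* Let $A$ be the largest ball around $o$ that has radius $r\le R$ and at most $k$ nodes. Then $k=O((d-1)^r)$. Put $U(v)=\mu^{\min\{j(v),r\}}+\mu^{r-1}$. At $o$, the value of $(L+D_A+D_B)U$ is at least $1$. At any other node it equals $\mu^{r-1}$, $2\mu^r$ or $0$, according as $j(v)<r$, $j(v)=r$ or $j(v)>r$. Hence $y\le U$. Since $(d-1)\mu<1$, summing gives $S(A)=O(1+N\mu^r)$. ∎

On these graphs, shielding is optimal up to a constant factor, and the opponent's share decreases only polynomially in the budget.

## 5 OTP: square grids

Let the graph be the grid $\{-n,\dots,n\}^2$, with $N=(2n+1)^2$ and $o=0$. Write $|v|$ for the Euclidean norm. For $\rho\ge16$ define
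$$\Phi(k,\rho)=k\log\Big(1+\sqrt{1-(\log\rho)^{-1/k}}\Big).$$
We first bound the performance of every target set in terms of $\Phi$, and then construct sets that match the bound.

### 5.1 Potentials on the grid

Equation (1) gives $y(0)\ge1/6$, and $y(v)\ge y(w)/6$ for adjacent nodes $v,w$. Therefore
$$y(v)\ge6^{-1-\|v\|_1}. \tag{4}$$

We use the following standard fact on the potential kernel [17, Section 4.4], after an affine normalization. There is a function $b$ on $\mathbb Z^2$, minimal at $0$, such that
$$Lb=-2\pi\mathbf 1_{\{0\}},\qquad b(v)=\log|v|+O(|v|^{-2})\quad(v\neq0). \tag{5}$$
Extend $b$ linearly along the edges. For $|v|\ge1$, the expansion remains valid and $|b'|=O(1/|v|)$.

Suppose that $\tau>b(0)$ is not a value of $b$ at a node. Summing $Lb$ over the nodes with $b<\tau$ gives $\sum_{v:\,b(v)=\tau}|b'(v)|=2\pi$. Consequently, on the whole lattice and for $\varphi\ge0$,
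$$\int\varphi(b)\,b'^2=2\pi\int_{b(0)}^\infty\varphi(\tau)\,d\tau. \tag{6}$$

### 5.2 A bound for all strategies

The next lemma supplies the radial part of a test function for Lemma 1. A dot denotes the derivative of a function of one real variable.

**Lemma 2 (Radial profile).** Let $0<\gamma<1/2$. There is a concave nondecreasing function $E:[0,\infty)\to[0,\log(1/\gamma)]$ with
$$E(0)=0,\qquad E\big(-\log(1-4\gamma^2)\big)=\log(1+2\gamma)-\gamma,$$
and with the following property. For all $0<\sigma_1<\sigma_2$, there is a concave $1$-Lipschitz function $g$ on $[\sigma_1,\sigma_2]$ such that $g(\sigma_i)=\gamma\sigma_i$ for $i=1,2$ and
$$\int_{\sigma_1}^{\sigma_2}\frac{(1-\dot g)^2}{4g}=E\big(\log(\sigma_2/\sigma_1)\big).$$

*Proof.* For $0<z\le(1-\gamma)/2$, put $w=1-\gamma-z$ and
$$\ell=\log\frac{w(1-w)}{z(1-z)},\qquad E=\int_z^w\frac{t}{1-t}\,dt\le\log\frac1\gamma .$$
With $P=\frac1{z(1-w)}+\frac1{w(1-z)}$, differentiation gives $d\ell/dz=-\gamma P$ and $dE/dz=-zwP$. As $z$ decreases from $(1-\gamma)/2$ to $0$, the variable $\ell$ increases from $0$ to $\infty$, while $dE/d\ell=zw/\gamma$ is positive and decreases. So $E$ is a concave increasing function of $\ell$. The stated value is obtained at $w=1/2$.

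Choose $z$ so that $\ell=\log(\sigma_2/\sigma_1)$. Let $t$ be the increasing affine map from $[\sigma_1,\sigma_2]$ onto $[z,w]$, with slope $\kappa$, and set $g=t(1-t)/\kappa$. Then $\dot g=1-2t$, so $g$ is concave and $1$-Lipschitz. Its chord has slope $1-z-w=\gamma$, and $g(\sigma_2)/g(\sigma_1)=\sigma_2/\sigma_1$. These two facts give the endpoint values. Changing variable to $t$ gives the integral. ∎

**Proposition 3 (Bound on the grid).** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $n,k\ge1$ and $\rho\ge16$, every set $A$ of at most $k$ nodes within distance $\rho$ of the origin satisfies
$$\log\frac N{S(A)}\le(1+\varepsilon)\Phi(k,\rho)+C_\varepsilon\sqrt k .$$

*Proof.* We take $\varepsilon\le1/4$ and prove the bound with $1+6\varepsilon$. Constants in $O(\cdot)$ may depend on $\varepsilon$, whereas $C$ denotes absolute constants. Put
$$s=b-\tfrac12\log k,\qquad T=\log n-\tfrac12\log k-1.$$
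Choose $s_0\in[\bar s,\bar s+1]$ that is not a value of $s$ at a node, where $\bar s$ is sufficiently large in terms of $\varepsilon$.

If $T<s_0+1$, then $n=O(\sqrt k)$ and (4) proves the claim. Otherwise $n$ is large, the set $\{s\le T\}$ lies strictly inside the grid, and $s\le T+2$ on the grid. Define
$$\ell_*=\frac{\log\log\rho}k,\qquad\gamma=\frac12\sqrt{1-e^{-\ell_*}},\qquad g_0=\frac1{4\sqrt k}.$$
Then $\gamma\ge g_0$, and $\Phi:=\Phi(k,\rho)=k\log(1+2\gamma)\ge k\gamma$. Call a target $a$ *far* if $s_a:=s(a)\ge s_0$.

*Step 1: the radial factor.* Let $\sigma_0=2s_0$. Let $\sigma_1<\dots<\sigma_m$ be the distinct values $s_a$ exceeding $\sigma_0$, and choose $\sigma_{m+1}>\max\{\sigma_m,T+2\}$.

Let $g=g_0$ on $(-\infty,s_0]$, and let $g$ be affine on $[s_0,\sigma_0]$ with $g(\sigma_0)=\gamma\sigma_0$. On each $[\sigma_i,\sigma_{i+1}]$, take $g$ from Lemma 2. Then $g$ is $1$-Lipschitz, $g\ge g_0$, and $g(s_a)\le\gamma s_a$ for every far target.

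We have $m\le k$ and $\log(\sigma_m/\sigma_0)\le\log\log\rho$. The properties of $E$ therefore give
$$\int_{s_0}^{T}\frac{(1-\dot g)^2}{4g}\le\frac{s_0}{4g_0}+kE(\ell_*)+\log\frac1\gamma=\Phi-k\gamma+O(\sqrt k). \tag{7}$$

*Step 2: cutoffs at the targets.* We use logarithmic cutoffs, as in the theory of perforated domains [16]. For a far target $a$, let
$$\theta_a=(1-\varepsilon)s_a,\qquad\chi_a(v)=\min\Big\{1,\frac{1+b(v-a)-b(0)}{\theta_a}\Big\},$$
and let $K_a$ be the part of the grid where $\chi_a<1$. Then $\chi_a\ge\chi_a(a)=1/\theta_a$, and (6) gives $\int\chi_a'^2\le2\pi/\theta_a$.

The set $K_a$ lies within distance $Ce^{\theta_a}$ of $a$, while $|a|\ge\sqrt k\,e^{s_a}/C$. With $\delta_a=e^{-\varepsilon s_a}/\sqrt k$, it follows that
$$|s-s_a|\le C\delta_a\ \text{ on }K_a,\qquad\int_{K_a}s'^2\le C\delta_a^2 .$$
Since $\delta_a\le4\gamma e^{-\varepsilon s_0}$ and $s_0$ is large, we have $g(s)\le(1+\varepsilon)\gamma s_a$ on $K_a$.

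Let $\chi=\min_a\chi_a$ and $K=\bigcup_aK_a$, with $\chi=1$ if there are no far targets. Then
$$\int_K\chi^{-2}s'^2\le C\sum_{a\text{ far}}s_a^2\delta_a^2=O(1). \tag{8}$$

*Step 3: the test function.* Take $f=\chi\sqrt{g(s)/(2\pi)}$. Outside $K$ we have $f'^2=\dot g(s)^2s'^2/(8\pi g(s))$ almost everywhere. On $K$, the bounds $|\dot g|\le1$ and $g\ge g_0$ give
$$f'^2\le(1+\varepsilon)\frac{g(s)}{2\pi}\sum_{a\text{ far}}\chi_a'^2+O(\sqrt k)\,s'^2 .$$
Each far target contributes at most $(1+\varepsilon)^2\gamma/(1-\varepsilon)$ to the integral of the first term. Moreover, $f(a)^2\le\gamma s_a/(2\pi\theta_a^2)\le\varepsilon\gamma$ at far targets, and $f(a)^2\le g_0$ at the other targets. By (6) and (8),
$$Q(f)\le\int_{s_0}^{T+2}\frac{\dot g^2}{4g}+(1+6\varepsilon)k\gamma+O(\sqrt k). \tag{9}$$

*Step 4: averages over level sets.* If $\tau\in[s_0,T]$ is not a value of $s$ at a node, then
$$\langle\varphi\rangle_\tau=\frac1{2\pi}\sum_{v:\,s(v)=\tau}|s'(v)|\,\varphi(v)$$
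is a weighted average with total weight one. Take such a $\tau$ in $[T-1,T]$, and let $u=\log(y/f)$. Integrate $u's'$ edge by edge over $\{s_0<s<\tau\}$. The terms at the nodes cancel because $Ls=0$ there. Hence
$$\langle u\rangle_{s_0}-\langle u\rangle_\tau=-\frac1{2\pi}\int_{s_0<s<\tau}u's'\le\int f^2u'^2+\int_{s_0<s<\tau}\frac{s'^2}{16\pi^2f^2}.$$

The first integral on the right is at most $Q(f)$, by Lemma 1. The second is at most $\int_{s_0}^\tau1/(4g)+O(\sqrt k)$, by (6) and (8). In (9), the interval $[\tau,T+2]$ contributes $O(\sqrt k)$. Subtracting $\frac12\log(g(\tau)/g(s_0))=\int_{s_0}^\tau\dot g/(2g)$ from both sides and using (7), we obtain
$$\begin{aligned}\langle\log(y/\chi)\rangle_{s_0}-\langle\log(y/\chi)\rangle_\tau&\le\int_{s_0}^\tau\frac{(1-\dot g)^2}{4g}+(1+6\varepsilon)k\gamma+O(\sqrt k)\\&\le(1+6\varepsilon)\Phi+O(\sqrt k).\end{aligned}$$

The level $s=s_0$ lies at distance $O(\sqrt k)$ from the origin. By (4) and $\chi\le1$, the first average is at least $-O(\sqrt k)$.

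Finally, integrate over $\tau\in[T-1,T]$. The level averages combine into the probability measure $\nu$ with density $s'^2/(2\pi)=O(1/N)$ on $\{T-1<s<T\}$. By (8), $\int\log(1/\chi)\,d\nu=O(1)$. Jensen's inequality now gives
$$\log\frac{S(A)}N+O(1)\ge\log\int y\,d\nu\ge\int\log y\,d\nu\ge-(1+6\varepsilon)\Phi-O(\sqrt k).\qquad∎$$

### 5.3 The ring strategy

We now place targets on concentric rings whose radii have logarithms in geometric progression. Put $\Lambda=\log\log N$.

**Proposition 4 (Ring strategy).** If $k,N\to\infty$ with $k\le(\log N)^2$, then
$$S_k^\star\le N^{o(1)}+Ne^{-(1-o(1))\Phi(k,N)}.$$

*Proof.* By passing to subsequences, we may assume that $k/\Lambda\to\omega\in[0,\infty]$. We use $J$ rings with $q$ targets each and a ratio $\beta>1$, chosen as follows.

- If $\omega<\infty$, fix a finite $\ell>0$ with $\ell\omega<1$. Take $q=1$, $J=k$ and $\beta=e^\ell$.
- If $\omega=\infty$, fix $\eta\in(0,1)$. Take $q=\lceil\eta\sqrt{k/\Lambda}\,\rceil$, $J=\lfloor(1-\eta)k/q\rfloor$ and $\beta=1+\eta^2/q$.

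In both cases $qJ\le k$, $J\to\infty$, and $p:=q(\beta-1)$ is a positive constant. Also, $J\log\beta/\Lambda$ has a limit smaller than $1$.

For $0\le j\le J+1$, set $t_j=\Lambda^2\beta^j$ and $r_j=e^{t_j}$. Eventually $r_{J+1}\le N^{1/\Lambda}$, so the construction lies well inside the grid. All estimates below are uniform in $j$, and rely on
$$q^2/r_0\to0,\qquad(\log q)/t_0\to0,\qquad q(t_j-t_{j-1})\to\infty. \tag{10}$$

Identify the plane with $\mathbb C$. For $1\le j\le J$, let $A_j$ contain one nearest lattice point to each root of $\zeta^q=r_j^q$, and let $A=\bigcup_jA_j$. Put $M_j=\max_{|v|\ge r_j}y(v)$, where $v$ ranges over nodes. This sequence is nonincreasing. By the maximum principle, $M_j$ is attained on $\Gamma_j=\{r_j\le|v|<r_j+1\}$.

*Step 1: two comparison functions.* Fix $1\le j\le J$ and define
$$W(v)=1-q+\frac1{t_j}\sum_{a\in A_j}b(v-a),\qquad V(v)=\frac{b(v)-t_j}{t_{j+1}-t_j}.$$
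Up to errors $o(1)$, their values are as follows.

| | on $\Gamma_{j-1}$ | on $\Gamma_j$ | on $A_j$ | on $\Gamma_{j+1}$ |
|---|---|---|---|---|
| $W$ | $1$ | at most $1$ | $0$ | $1+p$ |
| $V$ | $-1/\beta$ | $0$ | $0$ | $1$ |

For $V$, this follows from (5) and (10). For $W$, note that if a root $\zeta$ is at distance at least $r_j/(2q)$ from $v$, then its target $a$ satisfies $b(v-a)=\log|v-\zeta|+O(q/r_j)$. These errors sum to $o(1)$.

On $\Gamma_{j\pm1}$ this applies to all roots. The sum in $W$ is then $\log|v^q-r_j^q|+o(1)$, which equals $qt_j+O(1)$ on $\Gamma_{j-1}$ and $qt_{j+1}+O(1)$ on $\Gamma_{j+1}$.

On $\Gamma_j\cup A_j$ it applies to all roots except the nearest one, $\zeta$. On $\Gamma_j$, the product of the other distances is $|\sum_{i=0}^{q-1}v^i\zeta^{q-1-i}|\le q(r_j+1)^{q-1}$, and the remaining term is at most $t_j+O(1)$. On $A_j$, that product is $(1+o(1))qr_j^{q-1}$, and the remaining term is $b(0)$. This proves the table.

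*Step 2: a recurrence.* Let
$$c_1=\frac{\beta M_{j-1}+M_{j+1}}{\beta+1+p},\qquad c_2=\beta(c_1-M_{j-1}),\qquad U=c_1W+c_2V+\delta M_{j-1}.$$
Both $c_1$ and $c_2$ are $O(M_{j-1})$. They satisfy $c_1-c_2/\beta=M_{j-1}$ and $(1+p)c_1+c_2=M_{j+1}$.

The outside neighbors of $\Omega=\{r_{j-1}+1\le|v|<r_{j+1}\}$ lie in $\Gamma_{j-1}\cup\Gamma_{j+1}$. On $\Omega$ we have $LU=-(2\pi c_1/t_j)\mathbf 1_{A_j}$. By the table, we can choose $\delta=o(1)$ so that $U\ge y$ on $\Gamma_{j\pm1}$ and $(L+D_{A_j})U\ge0$ on $\Omega$.

Since $(L+D_{A_j})y\le0$ on $\Omega$, the maximum principle gives $y\le U$ there. Evaluating on $\Gamma_j$ yields
$$M_j\le\frac{\beta M_{j-1}+M_{j+1}}{\beta+1+p}+o(1)M_{j-1}.$$

*Step 3: the decay rate.* Replace $\beta$ by its limit, which changes only the $o(1)$ term. The ratios $\lambda_j=M_j/M_{j-1}\in(0,1]$ satisfy
$$\lambda_j\le\psi(\lambda_{j+1})+o(1),\qquad\psi(x)=\frac\beta{\beta+1+p-x}.$$
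The map $\psi$ is an increasing contraction of $[0,1]$, with constant $\kappa=\beta/(\beta+p)^2<1$. Its fixed point $\lambda_*>0$ is the smaller root of $x^2-(\beta+1+p)x+\beta$. Backward induction gives $\lambda_j\le\lambda_*+\kappa^{J+1-j}+o(1)$, so $M_J\le\lambda_*^Je^{o(J)}$. Therefore
$$S(A)\le O(N^{2/\Lambda})+N\lambda_*^Je^{o(J)}.$$

If $\omega<\infty$, then $J\log(1/\lambda_*)=k\log(1+\sqrt{1-e^{-\ell}})$. Letting $\ell$ increase to $1/\omega$, or to $\infty$ when $\omega=0$, proves the claim.

If $\omega=\infty$, then $\log(1/\lambda_*)=\operatorname{arccosh}(1+\eta^2/2)=\eta+O(\eta^3)$. Also $J\sim(1-\eta)\sqrt{k\Lambda}/\eta$ and $\Phi(k,N)\sim\sqrt{k\Lambda}$. Letting $\eta\to0$ proves the claim. ∎

**Theorem 3 (OTP on the square grid).** On the square grid with $B=\{0\}$, as $k,N\to\infty$ at arbitrary relative speed,
$$\log\frac N{S_k^\star}\sim\min\{\Phi(k,N),\ \log N\}.$$

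*Proof.* We have $\Phi(k,N)\asymp\min\{k,\sqrt{k\Lambda}\}$, so $\sqrt k=o(\Phi(k,N))$. Proposition 3 with $\rho=N$, together with $S_k^\star\ge1/6$, bounds the left side from above. Proposition 4 bounds it from below when $k\le(\log N)^2$. For larger $k$, use only $\lfloor(\log N)^2\rfloor$ links, which already give $S=N^{o(1)}$. ∎

For fixed $c\in(0,1)$, Theorem 3 shows that the least budget reducing the residual influence to $N^{1-c}$ is
$$(c^2+o(1))\,\frac{\log^2N}{\log\log N}.$$
Remote targets are needed to achieve this. Indeed, $\Phi(k,\rho)\le\sqrt{k\log\log\rho}$. By Proposition 3, any strategy confined to distance $(\log N)^{O(1)}$ from the opponent needs at least $(c^2-o(1))\log^2N/\log\log\log N$ links.

## 6 Summary and concluding remarks

We have determined, up to an additive constant, the least influence that an agent with $k$ links can leave to her opponent over all connected unweighted networks of a given size. The line is exactly extremal. On it, each further link replaces $S$ by about $\sqrt{2S}$ while $S$ is large, whereas a link spent on blocking gains at most a factor of two.

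The other two topologies show that the right distance from the opponent depends on the graph. A compact shield is optimal up to constants on tree-like regular expanders. On the square grid it misses even the order of the optimal exponent, which is attained by rings spread over many scales.

Theorems 2 and 3 concern an opponent with one link. Their lower bounds on $S$ extend to any opponent whose targets include that node, but we have not determined the optimum against many scattered links. The exact limit of $S_k^\star/N$ on the grid for fixed $k$ is also left open.
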